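# Comparative Statics for Optimization Problems with Arbitrary Parameter-Free Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Partovi and Caputo attach a symmetric, positive semidefinite matrix of compensated derivatives to a $C^1$ interior solution of a $C^2$ optimization problem with equality constraints. Their theorem is extended here to arbitrary decision sets, to inequality constraints, and to objective and constraint functions containing arbitrary, even discontinuous, additive terms that are free of the parameters. The parameter-dependent terms are still assumed to be $C^2$, and the parameter gradients of the constraints to be independent. An example shows that independence cannot be dropped. The solution need only have Hadamard directional derivatives in the compensated directions at the point considered, and be continuous nearby if there are equality constraints.

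Under these hypotheses a single nonzero multiplier vector, of Fritz John type, makes the compensated response the gradient of a convex function. For a linear response this means that the matrix is symmetric and positive semidefinite. The objective can be given unit weight when the value function obeys a one-sided Lipschitz bound, and every supergradient of the value function supplies such a multiplier.

A second theorem concerns unique $C^\infty$ solutions for arbitrary preferences, under equality constraints with $C^\infty$ parameter-dependent terms and independent parameter gradients. It shows that symmetry is the first of a hierarchy of reciprocity relations. For smooth constraints, and under constant rank and strict definiteness conditions, the hierarchy is also locally sufficient for optimizing behavior on a suitable decision set. The matrix conditions alone are not sufficient.

## I. INTRODUCTION

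### A. Résumé of Earlier Work

Slutsky (1915) obtained the properties of the substitution matrix by differentiating the first-order conditions of a consumer with a smooth utility function. Samuelson (1947) made a general method of this procedure, and Silberberg (1974) recast it in terms of the value function. Hatta (1980) freed the resulting inequalities from side conditions for a class of problems with several constraints.

The general form of this result is Theorem 1 of Partovi and Caputo (2013; see also 2006). They maximize $f(x,a)$ over $x\in\mathbb R^M$ subject to $g^k(x,a)=0$, $k=1,\dots,K$, where $a\in\mathbb R^N$ is a vector of parameters. They call a direction in parameter space an *isovector* if it is orthogonal to all the gradients $\nabla^a g^k$, which are assumed independent. For isovectors $t^1,\dots,t^A$, their theorem says that

$$
\Omega_{\alpha\beta}=\sum_{i=1}^M x_{i;\beta}\Big[f_{,i;\alpha}+\sum_{k=1}^K\lambda_k\,g^k_{,i;\alpha}\Big] \tag{1}
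$$

is symmetric and positive semidefinite. Here the $\lambda_k$ are Lagrange multipliers, the subscript $,i$ denotes $\partial/\partial x_i$, and the subscript $;\alpha$ denotes the *generalized compensated derivative* $t^\alpha\cdot\nabla^a$. The data are assumed to be $C^2$, and the solution $x(a)$ to be unique, interior and $C^1$.

Their proof rests on the second-order necessary condition in decision space. That condition has no meaning for a kinked or discontinuous objective. Even with smooth data it can fail for every multiplier when the constraints are degenerate (Arutyunov 2000; Anitescu 2000). Yet Eq. (1) contains only mixed derivatives, and these are unaffected by adding functions of $x$ alone to $f$ and $g^k$. This suggests that no regularity should be needed of such terms.

In two special cases that is known to be so. For one linear budget constraint, the Slutsky properties do not require a differentiable utility function (McKenzie 1957; Hurwicz and Uzawa 1971). They can be traced to the absence of revealed preference cycles (Houthakker 1950; Kihlstrom, Mas-Colell and Sonnenschein 1976; Hurwicz and Richter 1979; Jerison and Jerison 1996). For a feasible set that does not depend on the parameters, the corresponding tool is cyclic monotonicity (Rockafellar 1966; Rochet 1987). These are the closest antecedents of our Theorem 1. In each there is only one multiplier, and it can be divided out. Silberberg's argument also avoids second derivatives in $x$, but it requires second derivatives of the value function.

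Other relaxations of smoothness address different questions. Milgrom and Shannon (1994) and Quah (2007) obtain monotonicity from order conditions. Milgrom and Segal (2002) prove first-order envelope formulas for arbitrary choice sets, and Bolte, Pauwels and Traoré (2026) do so for nonsmooth definable programs. Stechlinski, Khan and Barton (2018) compute generalized derivatives of solutions of smooth programs under second-order sufficient conditions. On the converse question, whether comparative statics restrictions imply optimizing behavior, the closest works are Epstein (1981) and Aloqeili (2017), the latter for several linear constraints.

### B. Compensated Loops

When the parameters enter several of the functions $f,g^1,\dots,g^K$, the multipliers in Eq. (1) cannot be divided out. Without first-order conditions they are not even defined. We must produce one set of multipliers that yields symmetry and semidefiniteness in all compensated directions at once.

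To do so, we move the parameters around a small polygon whose sides are isovectors. Such a loop has a second-order effect on each of the $K+1$ functions, and the parameter-free terms drop out of these effects. Loops can be rescaled and run in succession, so the vectors of effects form a convex cone. Optimality prevents a loop from improving the objective while respecting every constraint, and the multipliers are the coefficients of a separating hyperplane.

Combining a cone of variations with Brouwer's theorem is the customary way to prove multiplier rules (see Halkin 1974). Here the variations are made in parameter space. The conclusion is analogous to the conditions of Goh (1966) in optimal control.

The hypotheses and the loops are described in §IIA. Theorem 1, the main result, is proved in §IIB. In §IIC we recover the theorem of Partovi and Caputo and show that their independence hypothesis must be kept. In §IID we treat smooth, unique solutions under equality constraints, and obtain further restrictions together with a local converse under nondegeneracy conditions. Two applications follow in §III.

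## II. DEVELOPMENT OF THE MAIN RESULTS

### A. Geometry of Compensated Loops

Let $\mathcal D$ be any subset of $\mathbb R^M$ and let $\mathcal P\subset\mathbb R^N$ be open. Consider the problem

$$
\max_{x\in\mathcal D} f(x,a)\quad\text{s.t.}\quad g^k(x,a)=0\ \ (1\le k\le E),\qquad g^k(x,a)\ge 0\ \ (E<k\le K). \tag{2}
$$

Constraints that contain no parameters, such as sign or integer restrictions, are included in $\mathcal D$. For each $a\in\mathcal P$ let $x(a)$ be a maximizer, not necessarily the only one, and put $V(a)=f(x(a),a)$. We write $g^0=f$, fix $\bar a\in\mathcal P$, and set $\bar x=x(\bar a)$. Our hypotheses are the following.

**(H1)** For $0\le k\le K$ we have $g^k(x,a)=G^k(x)+\tilde g^k(x,a)$. Here $G^k:\mathcal D\to\mathbb R$ is arbitrary and $\tilde g^k$ is $C^2$ on an open set containing $\mathcal D\times\mathcal P$.

A derivative of $g^k$ that involves a parameter will mean that derivative of $\tilde g^k$. Let $n^k=\nabla^a g^k(\bar x,\bar a)$, and let $g^k_{ax}$ and $g^k_{aa}$ be the matrices of second derivatives at $(\bar x,\bar a)$.

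**(H2)** The vectors $n^1,\dots,n^K$ are linearly independent.

Let $\mathcal N$ be their span and $\mathcal I=\mathcal N^\perp$ the space of isovectors.

**(H3)** For each $t\in\mathcal I$ the Hadamard directional derivative

$$
\xi(t)=\lim_{\epsilon\downarrow0,\ h\to t}\frac{x(\bar a+\epsilon h)-\bar x}{\epsilon}\qquad(h\in\mathbb R^N) \tag{3}
$$

exists. If $E\ge1$, then $x(\cdot)$ is also continuous near $\bar a$.

Equation (3) implies that $\xi$ is continuous and positively homogeneous. By compactness,

$$
x(\bar a+\epsilon t+\epsilon^2s)=\bar x+\epsilon\,\xi(t)+o(\epsilon) \tag{4}
$$

uniformly for bounded $t\in\mathcal I$ and $s\in\mathbb R^N$. The map $\xi$ is linear if $x(\cdot)$ is differentiable at $\bar a$. Kinks are allowed, such as those that arise when a decision variable reaches a bound.

Optimality will be used through the increments

$$
\delta^k(a,b)=g^k(x(a),b)-g^k(x(a),a),\qquad 0\le k\le K,
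$$

from which the arbitrary terms $G^k$ cancel. Call the ordered pair $(a,b)$ a *link* if $\delta^k(a,b)=0$ for $1\le k\le E$ and $\delta^k(a,b)\ge0$ for $k>E$. The decision $x(a)$ is then feasible at $b$, so

$$
V(b)-V(a)\ge\delta^0(a,b)\quad\text{for every link }(a,b). \tag{5}
$$

A *chain* is a finite sequence of parameter values in which consecutive pairs are links.

Let $\Pi$ be the orthogonal projection onto $\mathcal I$. For $\lambda=(\lambda_0,\dots,\lambda_K)$ define the *compensated response* $\omega_\lambda:\mathcal I\to\mathcal I$ by

$$
\omega^k(t)=\Pi\, g^k_{ax}\,\xi(t),\qquad \omega_\lambda=\sum_{k=0}^K\lambda_k\,\omega^k .
$$

When $\xi$ is linear, put

$$
\Omega^k_{\alpha\beta}=t^\alpha\cdot\omega^k(t^\beta),\qquad \Omega(\lambda)=\sum_{k=0}^K\lambda_k\Omega^k. \tag{6}
$$

For $\lambda_0=1$ this is the matrix (1).

We now expand the increments. Let $a=\bar a+\epsilon t+\epsilon^2s$ and $b=\bar a+\epsilon t'+\epsilon^2s'$, with $t,t'\in\mathcal I$. By Eq. (4), for $0\le\tau\le1$,

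$$
\nabla^a g^k\big(x(a),a+\tau(b-a)\big)=n^k+\epsilon\big[g^k_{ax}\xi(t)+g^k_{aa}(t+\tau(t'-t))\big]+o(\epsilon).
$$

Taking the inner product with $b-a$ and integrating over $\tau$ gives

$$
\begin{aligned}
\delta^k(a,b)&=n^k\cdot(b-a)+\epsilon^2q^k(t,t')+o(\epsilon^2),\\
q^k(t,t')&=\omega^k(t)\cdot(t'-t)+\tfrac12\,t'\cdot g^k_{aa}t'-\tfrac12\,t\cdot g^k_{aa}t .
\end{aligned} \tag{7}
$$

This holds uniformly for bounded $t,t',s,s'$. For $k\ge1$ the term $n^k\cdot(b-a)$ equals $\epsilon^2\,n^k\cdot(s'-s)$.

A *loop* is a sequence $\gamma=(t_0,\dots,t_m)$ in $\mathcal I$ with $m\ge1$ and $t_0=t_m=0$. The terms in $g^k_{aa}$ cancel around a loop, leaving

$$
c^k(\gamma):=\sum_{i=0}^{m-1}q^k(t_i,t_{i+1})=\sum_{i=0}^{m-1}\omega^k(t_i)\cdot(t_{i+1}-t_i). \tag{8}
$$

Let $\mathcal C\subset\mathbb R^{K+1}$ be the set of all vectors $c(\gamma)=(c^0(\gamma),\dots,c^K(\gamma))$. Running two loops in succession adds their vectors, and multiplying the vertices of a loop by $\sqrt\tau$ multiplies its vector by $\tau$. Hence $\mathcal C$ is a convex cone.

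Suppose that $\lambda\cdot c\le0$ for all $c\in\mathcal C$. Following Rockafellar (1966), let $\Phi(t)$ be the supremum of $\sum_i\omega_\lambda(t_i)\cdot(t_{i+1}-t_i)$ over all finite sequences in $\mathcal I$ that lead from $0$ to $t$. Closing such a sequence into a loop shows that $\Phi(t)\le\omega_\lambda(t)\cdot t<\infty$. Extending it by one step shows that $\Phi(t')\ge\Phi(t)+\omega_\lambda(t)\cdot(t'-t)$. Thus $\Phi$ is convex, and

$$
\omega_\lambda(t)\cdot(t'-t)\le\Phi(t')-\Phi(t)\le\omega_\lambda(t')\cdot(t'-t).
$$

Since $\omega_\lambda$ is continuous, it is the gradient of $\Phi$. If $\xi$ is linear, $\Omega(\lambda)$ is the Hessian form of $\Phi$ evaluated on the isovectors $t^\alpha$. We have proved

**Lemma 1.** *Under (H1)–(H3), $\mathcal C$ is a convex cone. If $\lambda\cdot c\le0$ for all $c\in\mathcal C$, then $\omega_\lambda$ is the gradient of a convex function on $\mathcal I$. If in addition $\xi$ is linear, then $\Omega(\lambda)$ is symmetric and positive semidefinite.*

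We call $\lambda$ an *admissible multiplier* if $\lambda_0\ge0$, $\lambda_k\ge0$ for $k>E$, and $\omega_\lambda$ is the gradient of a convex function on $\mathcal I$.

### B. The Main Theorem

Because the objective may be discontinuous, approximately feasible comparisons are of no use. We have to turn loops into exact chains.

We use the following consequence of Brouwer's theorem. Let $F$ be an affine map with invertible linear part $B$ and with zero $w^*$. Let continuous maps $F_\epsilon$ converge uniformly to $F$ on a closed ball about $w^*$. For small $\epsilon$ the map $w\mapsto w-B^{-1}F_\epsilon(w)$ sends the ball into itself. Hence $F_\epsilon$ has a zero in the ball, and this zero tends to $w^*$.

**Open chains.** Let $\mathcal Q$ be the cone of vectors $z\in\mathbb R^K$ with $z_k=0$ for $k\le E$ and $z_k\ge0$ for $k>E$. Fix $z\in\mathcal Q$ and a loop $\gamma=(t_0,\dots,t_m)$. We seek points

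$$
a_i=\bar a+\epsilon t_i+\epsilon^2s_i,\qquad s_i\in\mathcal N,\quad s_0=0, \tag{9}
$$

such that $\epsilon^{-2}\delta^k(a_i,a_{i+1})=z_k/m$ for $1\le k\le K$.

Suppose that $s_i$ has been found and converges as $\epsilon\to0$. The left sides of these $K$ equations are continuous in $s_{i+1}$. By Eq. (7) they equal

$$
n^k\cdot(s_{i+1}-s_i)+q^k(t_i,t_{i+1})+o(1).
$$

The limiting affine map is invertible on $\mathcal N$ by (H2). So there is a solution $s_{i+1}$, and it converges as well.

By induction we obtain a chain from $\bar a$ to $a_m=\bar a+\epsilon^2s_m$. Summing Eq. (7) along it and using Eq. (5) yields

**Lemma 2.** *Assume (H1)–(H3). For each loop $\gamma$, each $z\in\mathcal Q$ and all small $\epsilon>0$, there is a chain of the form (9) with bounded $s_i$. The vector $s_m$ tends to the $s\in\mathcal N$ determined by $n^k\cdot s=z_k-c^k(\gamma)$, $1\le k\le K$, and*

$$
V(\bar a+\epsilon^2s_m)-V(\bar a)\ge\epsilon^2\big[n^0\cdot s+c^0(\gamma)\big]+o(\epsilon^2). \tag{10}
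$$

**Closed chains.** If nothing is known about $V$, the chain has to return exactly to $\bar a$. Let $J$ be either $\{0,\dots,K\}$ or, when $K\ge1$, the set $\{1,\dots,K\}$. Suppose that no nonzero admissible multiplier has all its nonzero components in $J$.

Consider the projection onto $\mathbb R^J$ of the convex cone $\mathcal C-([0,\infty)\times\mathcal Q)$. If it were a proper subset of $\mathbb R^J$, it would lie in a half-space $\{y:\lambda\cdot y\le0\}$ with $\lambda\ne0$. This $\lambda$, extended by zero outside $J$, would be admissible by Lemma 1. The projection is therefore all of $\mathbb R^J$.

Consequently there are loops $\gamma_0,\dots,\gamma_E$ with these properties:

- For $1\le j,k\le E$, we have $c^k(\gamma_0)=-1$, while $c^k(\gamma_j)$ equals $1$ if $j=k$ and $0$ otherwise.
- For every other $k\in J$ and every $j=0,\dots,E$, we have $c^k(\gamma_j)\ge1$.

In particular $c(\gamma_0)\ne0$. For $u\in\mathbb R^E$ with $|u|\le\frac12$, let $\gamma(u)=(t_0,\dots,t_m)$ consist of $\gamma_0$ followed by the loops $\sqrt{1+u_j}\,\gamma_j$, $j=1,\dots,E$. The number $m$ is fixed, and the vertices are continuous in $u$. We have $c^k(\gamma(u))=u_k$ for $1\le k\le E$, and $c^k(\gamma(u))\ge1$ for the other $k\in J$.

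For $0\le i<m$, introduce unknowns $z_i^k$ when $1\le k\le E$, and set $z_i^k=1/(2m)$ when $k>E$. Define points $a_i$ by Eq. (9), where now

$$
n^k\cdot(s_{i+1}-s_i)+q^k(t_i,t_{i+1})=z_i^k,\qquad 1\le k\le K .
$$

By (H2) the $s_i$ are well defined and continuous in the unknowns $(u,z)$. Equation (7) gives, for $1\le k\le K$,

$$
\begin{aligned}
\epsilon^{-2}\delta^k(a_i,a_{i+1})&=z_i^k+o(1),\qquad 0\le i<m,\\
\epsilon^{-2}\delta^k(a_m,\bar a)&=c^k(\gamma(u))-\sum_i z_i^k+o(1),
\end{aligned} \tag{11}
$$

uniformly for unknowns in the ball of radius $\frac12$ about zero.

For $k>E$ all these quantities are positive when $\epsilon$ is small. For $k\le E$ they are continuous functions of the unknowns, because $x(\cdot)$ is then continuous. They converge uniformly to the invertible linear map $(u,z)\mapsto(z,\,u-\sum_iz_i)$. By Brouwer's theorem they vanish simultaneously at some point of the ball.

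At that point $\bar a=a_0,a_1,\dots,a_m,\bar a$ is a closed chain. By Eq. (7), the sum of $\delta^0$ around it is $\epsilon^2[c^0(\gamma(u))+o(1)]$. This proves

**Lemma 3.** *Assume (H1)–(H3), and suppose that no nonzero admissible multiplier is supported in $J$. Then there are a loop $\gamma_0$ with $c(\gamma_0)\neq0$ and, for all small $\epsilon>0$, a closed chain through $\bar a$ that contains a point $\bar a+\epsilon t+O(\epsilon^2)$ for each vertex $t$ of $\gamma_0$. If $0\in J$, the sum of $\delta^0$ around the chain is positive.*

We now draw four conclusions from these lemmas.

First, by Eq. (5) the sum of $\delta^0$ around a closed chain cannot be positive. Lemma 3 with $J=\{0,\dots,K\}$ therefore shows that a nonzero admissible multiplier exists.

Second, suppose that $V(b)\le V(\bar a)+\kappa|b-\bar a|$ near $\bar a$. Write $c=(c^0,c')$. By Eq. (10) there is a constant $\kappa'\ge0$ such that $c^0\le\kappa'|c'-z|$ for all $c\in\mathcal C$ and $z\in\mathcal Q$. The convex cone of vectors $(c^0,c'-z)$ is thus disjoint from the open convex cone $\{(y^0,y'):y^0>\kappa'|y'|\}$. Some $\lambda$ is nonpositive on the first cone and positive on the second. It is admissible by Lemma 1, and $\lambda_0>0$.

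Third, suppose that $\pi$ is a *supergradient* of $V$ at $\bar a$, meaning that

$$
V(b)\le V(\bar a)+\pi\cdot(b-\bar a)+o(|b-\bar a|).
$$

Apply Eq. (5) to the first link of the chain that Lemma 2 provides for the loop $(0,t,0)$. This gives $\pi\cdot t\ge n^0\cdot t$ for every $t\in\mathcal I$. Hence $\pi-n^0\in\mathcal N$, and $\pi=n^0+\sum_{k\ge1}\lambda_kn^k$ for unique $\lambda_k$. Equation (10) now yields

$$
c^0+\sum_{k\ge1}\lambda_kc^k\le\sum_{k\ge1}\lambda_kz_k\qquad(c\in\mathcal C,\ z\in\mathcal Q).
$$

Taking $c=0$ gives the sign conditions, and taking $z=0$ allows Lemma 1 to be applied.

Fourth, suppose that $K\ge1$, that the objective contains no parameters, and that maximizers are unique. Along a link $(a,b)$ the decision $x(b)$ is strictly better than $x(a)$ unless the two coincide. All decisions along a closed chain are therefore equal. If Lemma 3 applied with $J=\{1,\dots,K\}$, Eq. (4) would force $\xi$ to vanish at every vertex of $\gamma_0$. This contradicts $c(\gamma_0)\ne0$.

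These conclusions make up our main result.

**Theorem 1.** *Let problem (2) satisfy (H1)–(H3) at $\bar a$.*

(i) *There is a nonzero admissible multiplier. That is, for some $\lambda\ne0$ with $\lambda_0\ge0$ and $\lambda_k\ge0$ for $k>E$, the compensated response $\omega_\lambda$ is the gradient of a convex function on the space of isovectors.*

(ii) *If $V(b)\le V(\bar a)+\kappa|b-\bar a|$ near $\bar a$ for some constant $\kappa$, there is an admissible multiplier with $\lambda_0=1$.*

(iii) *Every supergradient of $V$ at $\bar a$ has the form $n^0+\sum_{k\ge1}\lambda_kn^k$, and the corresponding vector $(1,\lambda_1,\dots,\lambda_K)$ is admissible.*

(iv) *Suppose that $K\ge1$, that the objective contains no parameters, and that each $x(a)$ is the unique maximizer. Then there is an admissible multiplier with $(\lambda_1,\dots,\lambda_K)\ne0$. Here the objective may be replaced by any complete and transitive preference relation, with $\omega^0=0$.*

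*If $\xi$ is linear, and in particular if $x(\cdot)$ is differentiable at $\bar a$, then $\Omega(\lambda)$ is symmetric and positive semidefinite for each admissible $\lambda$ and each choice of isovectors.*

Part (iv) is needed because $\omega^0=0$ for a parameter-free objective, so that (i) holds trivially with $\lambda=(1,0,\dots,0)$. In the same way, (i) and (iv) are uninformative if some constraint has $\omega^k=0$. This happens when its only parameter is an additive constant. One should then hold that parameter fixed and include the constraint in $\mathcal D$.

### C. Further Developments

We next identify admissible multipliers with the usual ones when the latter exist. Let $L=f+\sum_{k\ge1}\lambda_kg^k$, with $\lambda_k\ge0$ for $k>E$, and suppose that

$$
L(x,\bar a)\le V(\bar a)+o(|x-\bar x|)\qquad\text{as }x\to\bar x\text{ in }\mathcal D. \tag{12}
$$

Every saddle point multiplier satisfies this condition. So does every Karush–Kuhn–Tucker multiplier, if $\mathcal D$ is described by finitely many equations and inequalities and all functions are once differentiable at $\bar x$. Indeed, the full Lagrangian then has value $V(\bar a)$ and zero gradient at $\bar x$, and it is at least $L$ on $\mathcal D$.

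If $|x(b)-\bar x|=O(|b-\bar a|)$, feasibility and (H1) give

$$
V(b)\le L(x(b),b)=L(x(b),\bar a)+\Big(n^0+\sum_{k\ge1}\lambda_kn^k\Big)\cdot(b-\bar a)+o(|b-\bar a|).
$$

By Eq. (12), the vector in parentheses is a supergradient of $V$. Theorem 1(iii) therefore gives

**Corollary A.** *Assume (H1)–(H3) and $|x(b)-\bar x|=O(|b-\bar a|)$. Then $(1,\lambda_1,\dots,\lambda_K)$ is admissible whenever $\lambda_k\geq0$ for $k>E$ and Eq. (12) holds. No qualification is required of the constraints that describe $\mathcal D$.*

Theorem 1 of Partovi and Caputo is the case in which $E=K$, all $G^k$ vanish, and $x(\cdot)$ is interior and $C^1$.

To see that (H2) cannot be omitted, we translate an example of the kind given by Arutyunov (2000) and Anitescu (2000). Let $M=N=3$, and let $(\rho,\phi)$ be polar coordinates of $(x_1-a_1,\,x_2-a_2)$. The functions

$$
Q_k=\rho^2\big[\cos(2\phi-2\pi k/3)-\tfrac14\big],\qquad k=1,2,3,
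$$

are quadratic forms, and $\max_kQ_k\ge\rho^2/4$. The problem

$$
\max_x\ \big(-x_3+\tfrac18\rho^2\big)\quad\text{s.t.}\quad x_3+a_3-Q_k\ge0,\qquad k=1,2,3,
$$

therefore has the unique solution $x(a)=(a_1,a_2,-a_3)$.

All three vectors $n^k$ equal $(0,0,1)$, so the first two coordinate vectors are isovectors. With this choice $\Omega^0=-\frac14I$, and for $k\ge1$ the matrix $\Omega^k$ is the Hessian of $Q_k$, which has trace $-1$. Every nonzero nonnegative combination of these four matrices has negative trace. Theorem 1(i) thus fails without (H2), even for polynomial data and a linear solution.

### D. Higher Reciprocity Relations and a Converse

We now ask whether a matrix with the properties in Theorem 1 expresses everything that optimization implies. With two or more constraints it need not, and we shall find the further conditions.

In this section $E=K\ge1$, the functions $\tilde g^k$ and $x(\cdot)$ are $C^\infty$, and (H2) holds at every point. The objective is an arbitrary function of $x$ alone, or a complete and transitive preference relation, so multipliers lie in $\mathbb R^K$. An objective $G^0(x)+\tilde g^0(x,a)$ can be brought to this form by maximizing $G^0(x)+x_0$ under the additional constraint $a_0+\tilde g^0(x,a)-x_0=0$, with a new variable $x_0$ and a new parameter $a_0$.

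Write $n^k(a)=\nabla^ag^k(x(a),a)$, and choose locally a smooth basis $t^1(a),\dots,t^A(a)$ of isovectors, where $A=N-K$. Let $\mathcal L(a)$ be the span at $a$ of these vector fields and all their iterated commutators. It does not depend on the basis.

Differentiating $n^k\cdot t^\beta=0$ along $t^\alpha$ gives

$$
n^k\cdot(t^\alpha\cdot\nabla^a)t^\beta=-\Omega^k_{\beta\alpha}-t^\beta\cdot g^k_{aa}t^\alpha .
$$

It follows that

$$
n^k\cdot[t^\alpha,t^\beta]=\Omega^k_{\alpha\beta}-\Omega^k_{\beta\alpha}. \tag{13}
$$

The symmetry of $\Omega(\lambda)$ is therefore the first of the *reciprocity relations*

$$
\sum_{k=1}^K\lambda_k\,n^k(a)\cdot Y=0\qquad\text{for all }Y\in\mathcal L(a). \tag{14}
$$

Call $a$ *consistent* if some $\lambda\ne0$ satisfies Eq. (14) and makes $\Omega(\lambda)$ positive semidefinite at $a$. Normalizing $\lambda$ and passing to limits shows that the consistent points form a relatively closed subset of $\mathcal P$.

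**Necessity.** Assume that maximizers are unique. We show that every point is consistent. If not, there is an open ball $\mathcal W$ that contains no consistent point and on which the basis $t^\alpha$ is defined.

The function $\delta^k(a,b)$ is smooth and vanishes when $a=b$. Its gradients there with respect to $b$ and $a$ are $n^k$ and $-n^k$. For small $\eta\in\mathbb R^A$, the implicit function theorem therefore provides smooth maps

$$
\Psi^\pm_\eta(a)=a+\sum_\alpha\eta_\alpha t^\alpha(a)+O(|\eta|^2)
$$

such that $(a,\Psi^+_\eta(a))$ and $(\Psi^-_\eta(a),a)$ are links. Call a set $S$ *stable* if, for one fixed choice of sign, $\Psi^\pm_{\eta'}(\Psi^\pm_\eta(a))\in S$ for each $a\in S$ and all sufficiently small $\eta,\eta'$.

We claim that *a nonempty, relatively closed, stable subset $S$ of an open ball $\mathcal W'\subset\mathcal W$ is all of $\mathcal W'$.*

We use the theorem of Nagumo (1942): the forward flow of a smooth vector field $Y$ preserves a relatively closed set $S$ if $\operatorname{dist}(a+hY(a),S)=o(h)$ as $h\downarrow0$ for each $a\in S$. Stability gives this condition for the fields $\pm t^\alpha$. Suppose that the flows of $\pm Y$ and $\pm Z$ preserve $S$. Following $Y,Z,-Y,-Z$ in turn, each for time $\sqrt h$, leads from $a\in S$ to a point $a+h[Y,Z](a)+o(h)$ of $S$. The condition therefore holds for $[Y,Z]$, and likewise for $[Z,Y]$. By induction, the flows of all iterated commutators preserve $S$ in both directions of time.

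If $S\ne\mathcal W'$, choose $p\notin S$ close to a relative boundary point of $S$, so that $p$ has a nearest point $b\in S$. The nonzero vector $w=b-p$ satisfies

$$
w\cdot(a-b)\ge-\tfrac12|a-b|^2\qquad(a\in S). \tag{15}
$$

Applying this along the flows gives $w\perp\mathcal L(b)$. Hence $w=\sum_k\lambda_kn^k(b)$ for some $\lambda\ne0$ that satisfies Eq. (14) at $b$.

The point $\Psi^\pm_{-\epsilon\eta}(\Psi^\pm_{\epsilon\eta}(b))$ lies in $S$ and has the form $b+\epsilon^2s_\epsilon$ with $s_\epsilon$ bounded. Apply Eq. (7), with base point $b$, to the two links involved, and add the results. This gives

$$
n^k(b)\cdot s_\epsilon=\pm\,\eta\cdot\Omega^k\eta+o(1).
$$

By Eq. (15), $\pm\,\eta\cdot\Omega(\lambda)\eta\ge0$ for every $\eta$. So $b$ is consistent, with multiplier $\pm\lambda$. This contradiction proves the claim.

Now take any $a',a''\in\mathcal W$. The points of $\mathcal W$ from which a chain leads to $a''$ form a nonempty set whose relative closure is stable for $\Psi^-$. By the claim, this set is dense in $\mathcal W$.

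The points reached by chains from $a'$, on the other hand, include an open subset of $\mathcal W$. To see this we use the maximal rank argument of Krener (1974; see Jakubczyk and Sontag 1990 for discrete time). Consider the maps

$$
\Theta_m(\eta_1,\dots,\eta_m)=\Psi^+_{\eta_m}\circ\cdots\circ\Psi^+_{\eta_1}(a'),
$$

each on the open set where the successive points are defined and lie in $\mathcal W$. Choose $m$ and a point $\eta^*$ at which the rank $r$ of $\Theta_m$ is as large as possible.

Then $\Theta_{m+2}$ has constant rank $r$ near $(\eta^*,0,0)$, so it maps a neighborhood of that point onto an $r$-dimensional submanifold $S'$. The map $\Theta_m$ sends a small neighborhood of $\eta^*$ onto a relatively open subset $S$ of $S'$. Two further small steps from a point of $S$ stay in $S'$ and near that point, so $S$ is stable. Its intersection with a small ball about $\Theta_m(\eta^*)$ is relatively closed. By the claim, $S$ contains that ball.

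A nonempty open set meets a dense set, so a chain leads from $a'$ to $a''$. Likewise a chain leads back. Uniqueness of maximizers gives $x(a')=x(a'')$, and so $x(\cdot)$ is constant on $\mathcal W$. But then the identity $g^k(x(a),a)=0$ gives $n^k=0$, contrary to (H2). Every point is therefore consistent.

**Sufficiency.** Now let the $g^k$ themselves be $C^\infty$, and let $x(\cdot)$ be any $C^\infty$ function satisfying $g^k(x(a),a)=0$ and (H2). No objective is given. Let $X(a)$ be the Jacobian of $x(\cdot)$. Assume that $\dim\mathcal L(a)$ and $\operatorname{rank}X(a)$ are constant near $\bar a$. Assume also that some $\lambda$ satisfies Eq. (14) at $\bar a$, and that

$$
t\cdot\omega_\lambda(t)>0\qquad\text{for all }t\in\mathcal I\text{ with }X(\bar a)t\ne0. \tag{16}
$$

The distribution $\mathcal L$ is involutive. By Frobenius' theorem there is a smooth function $W$ near $\bar a$ with $\nabla W\perp\mathcal L$ and $\nabla W(\bar a)=\sum_k\lambda_kn^k(\bar a)$. Since $\mathcal L$ contains the isovectors, $\nabla W=\sum_k\lambda_k(a)n^k(a)$ for smooth functions $\lambda_k(a)$ with $\lambda_k(\bar a)=\lambda_k$.

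By the rank theorem, $x(\cdot)$ is locally a submersion with connected fibers onto a submanifold, which we take as $\mathcal D$. Passing to coordinates on $\mathcal D$ leaves $\omega_\lambda$ unchanged, so we may assume that $X$ is onto.

Differentiating the constraints gives $n^k=-X^\dagger\nabla^xg^k$, where $\dagger$ denotes the transpose. Thus $W$ is constant on the fibers, and $W(a)=U(x(a))$ for a smooth function $U$. Since $X^\dagger$ is injective,

$$
\nabla U(x(a))+\sum_k\lambda_k(a)\nabla^xg^k(x(a),a)=0. \tag{17}
$$

The same identity for $n^k$ shows that the vectors $\nabla^xg^k$ are independent. It also shows that the tangent space of the feasible set at $\bar x$ is $X(\bar a)\mathcal I$. Put $L=U+\sum_k\lambda_kg^k$, differentiate Eq. (17) at $\bar a$ along $t\in\mathcal I$, and multiply by $Xt$. The result is

$$
(Xt)\cdot L_{xx}(Xt)=-\,t\cdot\omega_\lambda(t).
$$

By Eq. (16), $L_{xx}$ is negative definite on that tangent space.

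Finally, parametrize the feasible sets near $\bar x$ by a fixed small ball, smoothly in $a$. For $a$ near $\bar a$, the function $U$ is strictly concave on this ball, and by Eq. (17) it is stationary at the point representing $x(a)$. After $\mathcal D$ is shrunk, $x(a)$ is therefore the unique maximizer.

**The higher relations are not redundant.** Let $K\ge2$, $M=N=K+2$ and $x(a)=a$. Define

$$
\begin{aligned}
g^1(x,a)&=a_1-x_1-x_2(a_N-x_N)-\tfrac12|a-x|^2,\\
g^k(x,a)&=a_k-x_k-x_{k+1}(a_N-x_N),\qquad 2\le k\le K .
\end{aligned}
$$

With $e_j$ the coordinate vectors, we have $n^k=e_k-a_{k+1}e_N$. A basis of isovectors is $t^1=e_{K+1}$ and $t^2=e_N+\sum_{k\le K}a_{k+1}e_k$. For $\lambda=(1,0,\dots,0)$ we find $\Omega_{\alpha\beta}=t^\alpha\cdot t^\beta-t^\alpha_N\,t^\beta_2$, that is,

$$
\Omega(\lambda)=\begin{bmatrix}1&0\\0&|t^2|^2-a_3\end{bmatrix}.
$$

Since $|t^2|^2\ge1+a_3^2$, this matrix is positive definite everywhere, with the maximal rank $M-K=2$.

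For $2\le j\le K+1$ we have $[e_j,t^1]=0$ and $[e_j,t^2]=e_{j-1}$. A commutator of $\ell$ basis fields, where $2\le\ell\le K+1$, is thus a multiple of $e_{K+2-\ell}$. It is orthogonal to $n^1$ when $\ell\le K$. However, $\mathcal L(a)=\mathbb R^N$, so no point is consistent.

In summary, we have

**Theorem 2.** *Consider $K\ge1$ equality constraints of the form (H1) with $\tilde g^k\in C^\infty$. Let $x(\cdot)$ be a $C^\infty$ function that satisfies them, with (H2) holding at every point.*

(i) *Suppose that $x(a)$ is, for every $a$, the unique maximizer of some parameter-free objective or complete and transitive preference relation. Then at every point a single $\lambda\ne0$ makes $\Omega(\lambda)$ symmetric and positive semidefinite and satisfies all the relations (14).*

(ii) *Conversely, suppose that the $g^k$ are $C^\infty$, that $\dim\mathcal L$ and $\operatorname{rank}X$ are constant near $\bar a$, and that some $\lambda$ satisfies Eqs. (14) and (16) at $\bar a$. Then there are a submanifold $\mathcal D$ of dimension $\operatorname{rank}X$ and a smooth function $U$ on it such that, for all $a$ near $\bar a$, the point $x(a)$ is the unique maximizer of $U$ on $\mathcal D$ under the constraints.*

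(iii) *For each $K\ge2$ there are polynomial constraints and a linear function $x(\cdot)$ with the following properties. One multiplier makes $\Omega$ symmetric and positive definite everywhere and satisfies Eq. (14) for all commutators of at most $K$ fields. Yet on no nonempty open set is $x(\cdot)$ the unique maximizer of a parameter-free objective or preference relation.*

## III. APPLICATIONS

### A. Profit Maximization

Partovi and Caputo study a firm that maximizes profit at a prescribed total cost $C$, which amounts to maximizing revenue. We replace their smooth production function by an arbitrary set $\mathcal D$ of input–output pairs $(x,y)$, which may involve fixed proportions, setup requirements or indivisibilities. The firm maximizes $p\cdot y$ subject to $C-w\cdot x=0$, or subject to $C-w\cdot x\ge0$.

The parameters are $(w,p,C)$. The compensated derivatives are $\partial/\partial w_\mu+x_\mu\,\partial/\partial C$ and $\partial/\partial p_r$. If the decisions are differentiable at a point, so is $V=p\cdot y$, and Theorem 1(iii) applies. With subscripts denoting Jacobians, we obtain

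**Property (i).** *For any technology set, suppose that the decisions are differentiable at a given parameter value, and continuous nearby if the constraint is an equality. Then, with $\lambda=p\cdot y_C$, the matrix*

$$
\begin{bmatrix}-\lambda\,(x_w+x_C\,x^\dagger)&-\lambda\,x_p\\[2pt] y_w+y_C\,x^\dagger&y_p\end{bmatrix}
$$

*is symmetric and positive semidefinite at that value.*

### B. Utility Maximization with Several Budgets

Consider a consumer who chooses from an arbitrary set under $K$ budget constraints $p^k\cdot x\le m^k$, for instance in money, time and ration points. The parameters are all the prices and incomes, so (H2) holds automatically. At a point where demand is differentiable, each budget has its own Slutsky matrix,

$$
\Sigma^k_{\mu\nu}=\frac{\partial x_\mu}{\partial p^k_\nu}+x_\nu\frac{\partial x_\mu}{\partial m^k}.
$$

The block $(k,l)$ of $\Omega(\lambda)$ is $-\lambda_k\Sigma^l$. Suppose that $\lambda$ is admissible and that $\lambda_k\ne0$ for some $k\ge1$. The $k$th diagonal block shows that $S=\Sigma^k/\lambda_k$ is symmetric and negative semidefinite. Symmetry of the whole matrix gives $\lambda_k\Sigma^l=\lambda_l\Sigma^k$, so $\Sigma^l=\lambda_lS$ for every $l$. Theorem 1(iv) therefore yields

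**Property (ii).** *Let demand be the unique maximizer of a complete and transitive preference relation. At each point where demand is differentiable, there are a symmetric, negative semidefinite matrix $S$ and numbers $\lambda_k\ge0$, not all zero, such that $\Sigma^k=\lambda_kS$ for all $k$.*

Partovi and Caputo derive this proportionality for a $C^2$ utility function. Here preferences need not be continuous, convex or representable by a utility function.

If a utility function does exist, Theorem 1(iii) gives such a representation for each supergradient of $V$ with a nonzero vector of income components. Two representations $\lambda_kS=\lambda'_kS'$, with $\lambda$ and $\lambda'$ linearly independent, force $S=0$. Hence we have

**Property (iii).** *Suppose that demand is differentiable at a point where the indirect utility function has two supergradients with linearly independent vectors of income components. Then all $K$ Slutsky matrices vanish at that point.*

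## IV. CONCLUDING REMARKS

Theorem 1 shows that the comparative statics matrix of Partovi and Caputo does not depend on second-order conditions in decision space. Under (H1)–(H3), its properties follow from comparisons among the chosen decisions themselves, and they persist at kinks as a convexity statement. Without a hypothesis on the value function, the theorem does not guarantee a positive weight on the objective.

Theorem 2 identifies what the matrix leaves out for smooth, unique solutions under equality constraints. Its converse is local, and it assumes constant ranks and the strict inequality (16). We have not characterized optimizing behavior at points where those conditions fail.
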